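\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}{\large\normalfont\scshape}{\thesection}{1em}{}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cau}{\mathcal{C}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Hessian Growth of Lyapunov Functions\\ on Riemannian Manifolds of Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, a globally Lipschitz and uniformly globally exponentially stable system has a Lyapunov function with quadratic bounds and bounded Hessian. We show that this fails on complete Riemannian manifolds of bounded curvature, in every dimension $n\ge2$. In the worst case the Hessian must grow like $\log r/\log\log r$ if $n=2$ and like $r$ if $n\geq3$, where $r$ is the distance to the equilibrium. On such manifolds these rates can always be achieved. For $n\ge3$ we also find, up to a constant factor, the largest It\^o noise that is guaranteed to preserve exponential stability.
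\end{abstract}

\section{Introduction}

A converse Lyapunov theorem is as useful as the estimates that come with it. A bound on the gradient of the Lyapunov function gives robustness to deterministic disturbances \cite{khalil}. A bound on its Hessian gives robustness to noise, through It\^o's formula \cite{khas}. For globally Lipschitz, exponentially stable systems in Euclidean space, the second bound costs nothing: it follows from the first by mollification.

In this paper we ask whether the same is true on a Riemannian manifold. Wu \cite{wu} defined the Lipschitz condition by parallel transport and constructed, for exponentially stable systems, a global Lyapunov function with the Euclidean bounds on its size and decay. He also obtained the Euclidean gradient bound when the relevant power of the distance is differentiable. No curvature enters these estimates, and \cite{wu} closes by suggesting that, topology aside, Lyapunov stability on manifolds may not differ essentially from the Euclidean theory. We show that a difference appears at the next derivative, and we measure it.

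Let us recall the other related works. Smooth Lyapunov functions exist on manifolds in great generality \cite{wilson,fathi}, but without uniform bounds on their second derivatives. The converse theorems of Taringoo et al.\ \cite{tar} and the characterizations of Wu, Yi and Rantzer \cite{wyr} are local. Deng and Wang \cite{deng} give direct Lyapunov conditions for input-to-state stability on manifolds. Zhao, Zhao and Gan \cite{zhao} prove lower bounds of another kind, on the degree of polynomial Lyapunov functions in Euclidean space. We know of no earlier lower bound on the Hessian in the setting of \cite{wu}.

Our results are expressed through the functions
\[
\Theta_2(r)=\frac{\log(16+r)}{\log\log(16+r)},\qquad \Theta_n(r)=1+r\quad(n\ge3).
\]
For each $n\geq2$ we construct a metric of bounded curvature on $\R^n$ for which $\dot x=-x$ satisfies the Lipschitz and stability assumptions of \cite{wu}, while every Lyapunov function with quadratic bounds has a Hessian of order at least $\Theta_n(r)$ (Theorem \ref{thm:lower}). Conversely, under these assumptions and bounded curvature, order $\Theta_n(r)$ is always achieved (Theorem \ref{thm:hess}). On surfaces we obtain the optimal modulus of continuity of the gradient with no curvature assumption (Theorem \ref{thm:surf}). For $n\ge3$ the loss is visible in the dynamics. With bounded curvature, noise of variance $\varepsilon r^2/(1+r)$ is harmless for small $\varepsilon$, but a large multiple of $r^2/(1+r)$ can delay convergence for a time exponential in $r$ (Theorem \ref{thm:noise}). In Euclidean space, variance $\varepsilon r^2$ is harmless.

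For $n\ge3$, holonomy forces a slowly varying gradient to be parallel to the vector field. This is impossible when the planes orthogonal to the field twist like the Heisenberg contact structure. On surfaces there is no twisting, and the obstruction is that $\dv X=h$ need not have a Lipschitz solution for bounded $h$. We use McMullen's duality argument \cite{mcm}, which derives this fact from Ornstein's non-inequality \cite{orn}. Our test function combines the Riesz products of Kazaniecki and Wojciechowski \cite{kw} with the doubling laminate of Conti, Faraco and Maggi \cite{cfm}. The upper bounds use almost orthogonal corrections, in the spirit of Nash \cite{nash}, and the smoothing of Cheeger and Gromov \cite{cg}. The planar estimates are only tools here, and we prove them in the form needed.

Section \ref{sec:pre} collects definitions and standard facts. Section \ref{sec:low} contains the examples, and Section \ref{sec:conv} the matching converse theorems. Section \ref{sec:app} treats noise.

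\begin{notation}
$\X$: a smooth, connected, complete Riemannian manifold of dimension $n\ge 2$; $d$: its distance; $x_*$: the equilibrium; $r(x)=d(x,x_*)$; $\nabla$: the Levi-Civita connection; $\nabla V$, $\nabla^2V$: the gradient and Hessian in $x$; $P_\gamma$: parallel transport along $\gamma$; $fV$: the derivative of $V$ in the direction $f$; $\mathcal L_fV=\partial_tV+fV$; $\phi(s;t,x)$: the flow; $D_R$: the planar disc of radius $R$ centered at $0$; $\mu(s)=s\,\Theta_2(1/s)$. The functions $\Theta_2$ and $\mu$ are increasing, and $s\le\mu(s)\le C\sqrt s$ on bounded intervals. Positive constants $c,C$ may change from line to line.
\end{notation}

\section{Preliminaries}\label{sec:pre}

\subsection{Riemannian manifolds}

A $C^1$ vector field $f$ is \emph{globally Lipschitz} with constant $L>0$ if $|\nabla_vf|\le L|v|$ for all $v$. Equivalently, $|P_\gamma f(x)-f(y)|\le Ld(x,y)$ along minimizing geodesics, which is how we read the condition of \cite{wu}. In coordinates in which $f=\partial_1$,
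\begin{equation}\label{eq:chr}
2\langle\nabla_{\partial_i}f,\partial_j\rangle=\partial_1g_{ij}+\partial_ig_{1j}-\partial_jg_{1i}.
\end{equation}

Suppose that the sectional curvatures lie in $[-\kappa,\kappa]$. By the comparison theorems \cite{pet}, each exponential map is a local diffeomorphism on a ball whose radius depends only on $\kappa$. Give this ball the pulled-back metric and its volume element $dy$. At $x=0$ and $y=v$,
\begin{equation}\label{eq:comp}
\nabla_xd(x,y)^2=-2v,\qquad \nabla_x^2d(x,y)^2=2I+O(|v|^2),\qquad dy=(1+O(|v|^2))\,dv.
\end{equation}

On surfaces we need two facts from complex analysis \cite[Chapters 4 and 5]{aim}. Let $b$ be bounded, measurable and supported in $\overline{D}_{100}$. First, the Cauchy transform $\Cau b(z)=\frac1\pi\int \frac{b(\zeta)}{z-\zeta}$ satisfies $\bar\partial\,\Cau b=b$ and $\|\Cau b\|_{C^{1/2}}\le C\|b\|_\infty$. Second, if $\|b\|_\infty$ is small, the Beltrami equation $\bar\partial z=b\,\partial z$ has a quasiconformal solution $z:\mathbb C\to\mathbb C$ with
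\begin{equation}\label{eq:belt}
\|z-\mathrm{id}\|_\infty+\|Dz-I\|_{L^4}\le C\|b\|_\infty .
\end{equation}

\subsection{Stability notions on Riemannian manifolds}

We consider
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad t\ge0,
\end{equation}
where $f$ is $C^1$ and $f(t,x_*)=0$. The system is globally Lipschitz if every $f(t,\cdot)$ is, with the same constant $L$. It is \emph{uniformly globally exponentially stable} (UGES) if there are $K\geq 1$ and $\lambda>0$ such that $r(\phi(s;t,x))\le Ke^{-\lambda(s-t)}r(x)$ for all $s\ge t\geq 0$ and all $x$.

\begin{definition}
A \emph{quadratic Lyapunov function} is a $C^1$ function $V(t,x)$ such that, for positive constants $c_i$,
\[
c_1r^2\le V\le c_2r^2,\qquad \mathcal L_fV\le-c_3r^2,\qquad |\nabla V|\le c_4r .
\]
\end{definition}

These are the estimates of \cite{wu} with exponent $p=2$. The first item below is the construction of that paper.

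\begin{lemma}\label{lem:U}
Let (\ref{eq:sys}) be globally Lipschitz and UGES, and define $\tau$ by $Ke^{-\lambda\tau}=1/2$.
\begin{enumerate}
\item The function $U(t,x)=\int_t^{t+\tau}r(\phi(s;t,x))^2ds$ is locally Lipschitz. It satisfies $cr^2\le U\le Cr^2$ and, almost everywhere, $|\nabla U|\le Cr$ and $\mathcal L_fU\le-\frac34r^2$. Moreover, $\partial_tU$ is locally weak-$*$ continuous in $t$.
\item For every $x$ there is a time $t$ with $|f(t,x)|\ge\eta\, r(x)$, where $\eta=Le^{-L\tau}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Item 1:} Since $\frac{D}{ds}\phi_*v=\nabla_{\phi_*v}f$, the flow maps over times at most $\tau$ are $e^{L\tau}$-bi-Lipschitz. This gives the bounds on $U$ and $\nabla U$. Differentiating along trajectories gives $\mathcal L_fU=r(\phi(t+\tau;t,x))^2-r(x)^2$. This expression is continuous and at most $-\frac34r^2$. As $\nabla U$ is locally weak-$*$ continuous in $t$, so is $\partial_tU$.

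\textbf{Item 2:} Otherwise the length $l(s)$ of the trajectory starting from $x$ at time $0$ satisfies $l'\le\eta r(x)+Ll$. Then $l(\tau)<r(x)/2$, which contradicts $r(\phi(\tau;0,x))\le r(x)/2$.
\end{proof}

By Item 1, the spatial averages of $U$ used below are $C^1$ in $(t,x)$.

\section{Lower bounds on Riemannian manifolds}\label{sec:low}

The two-dimensional example needs a quantitative form of Ornstein's non-inequality. In this section, subscripts on $\psi$ denote partial derivatives.

\begin{lemma}\label{lem:orn}
Let $N\ge2$ be an integer and $S=(8N)^{4N}$. There is $\psi\in C_c^\infty((-1,2)^2)$ with
\[
\|\psi_{11}\|_{L^1}+\|\psi_{22}\|_{L^1}\le C,\qquad \|\psi_{12}\|_{L^1}\ge N/4-C,\qquad |\nabla^m\psi|\le C_mS^m\quad(m\ge0),
\]
where the constants do not depend on $N$.
\end{lemma}

\begin{proof}
Put $\Lambda=(8N)^2$ and $I=[\frac1{8N},\frac12-\frac1{8N}]$. Choose a smooth function $\xi$ with $\xi(s+\frac12)=-\xi(s)$, $|\xi|\le1$, $\xi=1$ on $I$, and $|\xi^{(m)}|\le C_mN^m$. Let $\zeta$ be the periodic function of mean zero with $\zeta''=\xi$. On the torus $\R^2/\mathbb Z^2$ set
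\[
\theta_k=\Lambda^k(v_1+(-1)^kv_2),\quad \xi_k=\xi(\theta_k),\quad \pi_k=\prod_{1\le j\le k}(1+\xi_j),\quad
\tilde\psi=\sum_{k=1}^N\Lambda^{-2k}\pi_{k-1}\zeta(\theta_k).
\]
Shifting $v_1$ by $\Lambda^{-j}/2$ reverses $\xi_j$ and preserves $\xi_k$ for $k>j$. Hence any product of distinct factors $1+\xi_j\geq0$ has integral $1$. It follows that $\|\nabla^m\pi_{k-1}\|_{L^1}\le C(N\Lambda^{k-1})^m$ for $m\le2$. Therefore $\tilde\psi$ and $\nabla\tilde\psi$ are bounded in $L^1$. Up to errors of $L^1$ norm $O(N^2/\Lambda)=O(1)$,
\[
\tilde\psi_{11},\ \tilde\psi_{22}\ \approx\ \sum_k\pi_{k-1}\xi_k=\pi_N-1,\qquad
\tilde\psi_{12}\approx\Sigma:=\sum_k(-1)^k\pi_{k-1}\xi_k .
\]
For $1\le m\le N$, let $A_m$ be the set where, modulo $1$, $\theta_1,\dots,\theta_{m-1}\in I$ and $\theta_m\in I+\frac12$. These sets are disjoint. The condition on $\theta_k$ concerns only the $(k+1)$-st digit of $v_1+(-1)^kv_2$ in base $\Lambda$. The conditions are thus independent, and $A_m$ has measure $2^{-m}(1-\frac1{2N})^m\ge2^{-m-1}$. On $A_m$,
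\[
\Sigma=\sum_{k<m}(-1)^k2^{k-1}+(-1)^{m-1}2^{m-1}.
\]
The first sum is zero or has the sign of the last term, so $|\Sigma|\ge2^{m-1}$. Hence $\|\Sigma\|_{L^1}\ge N/4$.

Finally, $|\tilde\psi|\le1$, and $|\nabla^m\tilde\psi|\le C_m2^N(N\Lambda^N)^m\le C_mS^m$ for $m\ge1$. To obtain $\psi$, multiply $\tilde\psi$ by a fixed cutoff equal to $1$ on $[0,1]^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge2$ there is a smooth metric $g$ on $\R^n$ with the following properties.
\begin{enumerate}
\item The metric is uniformly equivalent to the Euclidean one, and its coefficients have bounded derivatives of every order. In particular it is complete and has bounded curvature. The system $\dot x=-x$ is globally Lipschitz and UGES for $g$.
\item Let $V$ be any quadratic Lyapunov function of this system. There is $c>0$ such that, for every large $R$,
\[
|P_\gamma\nabla V(t,x)-\nabla V(t,y)|\ge c\,\Theta_n(R)
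\]
for some $t$ and some minimizing geodesic $\gamma$ from $x$ to $y$, of length at most $1$, in $\{cR\le r\le R\}$. If $V(t,\cdot)$ is $C^2$ away from $x_*$, then $|\nabla^2V|\ge c\,\Theta_n(R)$ at some point of $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Item 1:} Embed the box $(-4,4)^n$ in $\{1<|x|<e^{10}\}$ by $x=e^{5-u_1}\sigma(u_2,\dots,u_n)$, where $\sigma$ is inverse stereographic projection. In these coordinates the field $f=-x$ is $\partial_1$. For large $T$ we define a metric $g_T$ on the box. If $n\ge3$, let
\begin{equation}\label{eq:g3}
g_T=(du_1-u_2\,du_3)^2+du_2^2+a^2du_3^2+\sum_{i\ge4}du_i^2,\qquad a=2+\sin(Tu_2).
\end{equation}
If $n=2$, take $\psi$ from Lemma \ref{lem:orn}, with the largest $N$ such that $S^6\le T$. Then $N$ is comparable to $\Theta_2(T)$. Put $\ell=T^{-1/2}$ and
\[
h=\frac{\psi_{12}}{\sqrt{1+\psi_{12}^2}},\qquad B(v)=\int_{-\infty}^{v_1}h(s,v_2)\,ds,\qquad \beta(u)=\ell B(u/\ell),
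\]
\[
g_T=(du_1+\beta\,du_2)^2+du_2^2 .
\]
Here $|\beta|\le3\ell$ and $|\partial_1\beta|\le1$. Also $|\nabla^m\beta|\le C_m(S^3/\ell)^m\le C_mT^m$.

In both cases, uniformly in $T$, the metric $g_T$ is equivalent to the Euclidean metric, its derivatives of order $m$ are $O(T^m)$, and the right side of (\ref{eq:chr}) is bounded. Interpolate between $g_T$ and the Euclidean metric with a fixed cutoff, supported in the box and equal to $1$ on $[-3,3]^n$. The resulting metric $\hat g_T$ has the same three properties, since (\ref{eq:chr}) is linear and of first order in the metric.

For $T=e^{10j}$ with $j$ large, define the matrix of $g$ on the shell $T\le|x|\le e^{10}T$ by $g(x)=\hat g_T(x/T)$. Elsewhere let $g$ be Euclidean. The derivatives of $g$ are bounded. The dilation $x\mapsto Tx$ preserves $f$ and carries $T^2\hat g_T$ to $g$ on the shell, so $\nabla f$ is bounded. The system is UGES because $r$ is comparable to $|x|$.

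\textbf{Item 2:} Let $\Omega$ be the supremum of $|P_\gamma\nabla V(t,x)-\nabla V(t,y)|$ over all $t$ and all minimizing geodesics of length at most $1$ in the shell of parameter $T$. It suffices to prove $\Omega\ge c\,\Theta_n(T)$ for large $T$.

Let $\bar V$ be the average of $V$ over $0\le t\le2c_2/c_3$. Then $f\bar V\le-c_3r^2/2$. Put $W(x)=T^{-2}\bar V(Tx)$. On $[-3,3]^n$, with the metric $g_T$,
\begin{equation}\label{eq:W}
\partial_1W\le-c,\qquad|\nabla W|\le C,\qquad|P_\gamma\nabla W(u)-\nabla W(u')|\le\Omega/T,
\end{equation}
where $\gamma$ is any minimizing geodesic from $u$ to $u'$ of length at most $1/T$.

\emph{The case $n\ge3$.} Use the orthonormal frame with $e_3=a^{-1}(\partial_3+u_2\partial_1)$ and $e_i=\partial_i$ for $i\ne3$. The only nonzero bracket is $[e_2,e_3]=-a^{-1}T\cos(Tu_2)e_3+a^{-1}e_1$. By Koszul's formula,
\begin{equation}\label{eq:conn}
\langle\nabla e_2,e_3\rangle=T\cos(Tu_2)\,du_3+O(1),
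\end{equation}
and the connection forms of all other pairs are $O(1)$. Thus transport around a loop of length $O(1/T)$ is, up to $O(1/T)$, the rotation of the $(e_2,e_3)$-plane through the angle $\pm\int T\cos(Tu_2)\,du_3$.

Near any $u\in[-2,2]^n$ there is a coordinate rectangle whose two sides in the $u_3$-direction have coordinate length $\pi/(2T)$ and lie where $\cos(Tu_2)=1$ and $\cos(Tu_2)=-1$. Joined to $u$ by a segment, it gives a loop of length $O(1/T)$ with angle $\pi$. Divide this loop into $m$ equal arcs and replace each by a minimizing geodesic. On each arc $\cos(Tu_2)$ varies by $O(1/m)$ and $T\int|du_3|=O(1/m)$, so the total angle changes by $O(1/m)$. For a large fixed $m$, the angle lies in $[\pi/2,3\pi/2]$ and the geodesics are shorter than $1/T$. Applying (\ref{eq:W}) $m$ times yields
\[
|e_2W|+|e_3W|\le C(\Omega+1)/T\qquad\text{on }[-2,2]^n .
\]
The polygonal path $(0,0,0)\to(0,1,0)\to(1,1,1)\to(1,0,1)\to(1,0,0)$, with the other coordinates zero, is tangent to the $(e_2,e_3)$-planes. Hence $W$ changes along it by at most $C(\Omega+1)/T$. Since $\partial_1W\le-c$, it changes by at least $c$. So $\Omega\ge cT-1$.

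\emph{The case $n=2$.} The orthonormal frame $e_1=\partial_1$, $e_2=\partial_2-\beta\partial_1$ has bounded covariant derivatives, because $e_1=f$. Put $p=e_1W$, $q=e_2W$ and $H=\Omega+1$. By (\ref{eq:W}), $p$ and $q$ change by at most $CH/T$ over distances $1/T$. On $[-2,3]^2$ define
\[
P(v)=\frac{p(\ell v)-p(0)}\ell,\qquad Q(v)=\frac{q(\ell v)-q(0)}\ell .
\]
These functions change by at most $CH\ell$ over distances $\ell$. So they are bounded by $CH$, and they lie within $CH\ell$ of their mollifications $\bar P,\bar Q$ at scale $\ell$, whose gradients are at most $CH$. Since $\partial_1W=p$ and $\partial_2W=q+\beta p$, we have in distributions
\[
\partial_2P-\partial_1Q=p(0)\,h+\ell\,\partial_1(BP).
\]
Test this against $\psi_{12}$ and use $\ell|\nabla^3\psi|\le C$:
\[
|p(0)|\int h\psi_{12}\le\Big|\int(\partial_2\bar P-\partial_1\bar Q)\psi_{12}\Big|+CH
=\Big|\int(\partial_1\bar P\,\psi_{22}-\partial_2\bar Q\,\psi_{11})\Big|+CH\le CH .
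\]
But $|p(0)|\ge c$ and $\int h\psi_{12}\ge\|\psi_{12}\|_{L^1}-9\ge N/4-C$. Therefore $\Omega\ge c\,\Theta_2(T)$ for large $T$.
\end{proof}

\begin{remark}
The system has quadratic Lyapunov functions, for instance $|x|^2$. For $n\ge3$, none of them satisfies $|P_\gamma\nabla V(t,x)-\nabla V(t,y)|\le r(x)\,\omega(d(x,y)/r(x))$ for a function $\omega$ with $\omega(0^+)=0$. So the gradient estimate of \cite{wu} cannot be supplemented by any scale-invariant modulus of continuity.
\end{remark}

\section{Converse theorems on Riemannian manifolds}\label{sec:conv}

We first treat surfaces. Three lemmas lead to coordinates in which Lipschitz vector fields have modulus of continuity $\mu$. The first solves the divergence equation while controlling one prescribed component of the derivative. Matrices carry the Frobenius inner product.

\begin{lemma}\label{lem:block}
Let $h\in C_c^\infty(D_1)$ have mean zero and satisfy $|\nabla^ih|\le\Lambda^i$ for $0\le i\le2$, where $\Lambda\ge1$. For every $2\times2$ matrix $M$ there is a smooth field $X$ supported in $D_5$ such that
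\[
\dv X=h,\qquad|\nabla^iX|\le C\Lambda^i\quad(0\le i\le2),\qquad|\langle M,\nabla X\rangle|\le C|M| .
\]
The constant is absolute.
\end{lemma}

\begin{proof}
Note that $\langle M,\nabla X\rangle=\dv(M^\top X)$. We first find a vector measure $\Gamma$, of total variation $2$ on $D_2$, with $\dv\Gamma=\delta_0$ and $\dv(M^\top\Gamma)=\alpha\delta_0$, where $|\alpha|\le|M|$.

If $M^\top$ has a real eigenvector, rotate the axes so that it is $(1,0)$. Let $\Gamma$ be this vector times length measure on the positive $z_1$-axis.

Otherwise, after a rotation, $M^\top=\alpha I+\alpha'FJF^{-1}$, where $J$ is rotation by $\pi/2$ and $F=\mathrm{diag}(\sigma,1/\sigma)$ with $\sigma\ge1$. Let $\Gamma(z)=z/(2\pi|F^{-1}z|^2)$. This is the image under $F$ of $\Gamma_0(z)=z/(2\pi|z|^2)$. The divergence identities follow from $\dv\Gamma_0=\delta_0$ and $\dv J\Gamma_0=0$. The total variation on $D_2$ is $2$ because the ellipse $F(D_1)$ has area $\pi$. Also $|\partial_1\Gamma|\le3|\Gamma|/|z|$, since $|F^{-1}z|^2\ge|z|^2/\sigma^2$.

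Fix a radial cutoff $\chi$ equal to $1$ on $D_1$ and supported in $D_2$, and put $\nu=-\nabla\chi\cdot\Gamma$. In both cases $\nu$ and $\partial_1\nu$ have total variation at most $C$. The field $(\chi\Gamma)*h$ satisfies the required estimates, and its divergence is $h-h'$, where $h'=\nu*h$.

The remainder $h'$ has mean zero and support in $D_3$. It satisfies $|\partial_1h'|\le C$ and $|\nabla^ih'|\le C\Lambda^i$. Fix $\omega\in C_c^\infty(-1,1)$ of integral $1$, and let $\bar h(z_1)=\int h'(z_1,s)\,ds$. The field
\[
X'=\Big(\omega(z_2)\int_{-\infty}^{z_1}\bar h(s)\,ds,\ \int_{-\infty}^{z_2}\big(h'(z_1,s)-\bar h(z_1)\omega(s)\big)ds\Big)
\]
is supported in $[-3,3]^2$. It has $\dv X'=h'$, $|X'|+|\nabla X'|\le C$ and $|\nabla^2X'|\le C\Lambda^2$. Take $X=(\chi\Gamma)*h+X'$.
\end{proof}

\begin{lemma}\label{lem:div}
If $h$ is measurable, supported in $D_{100}$, and $|h|\le1$, then there is a field $X$ on $\R^2$ with $\dv X=h$, $|X|\le C$ and $|X(z)-X(z')|\le C\mu(|z-z'|)$.
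\end{lemma}

\begin{proof}
Let $s_k=(k!)^{-1/2}$. Fix a smooth radial function $\chi$ that is $0$ on $D_{1/2}$ and $1$ outside $D_1$, and set $\Gamma_k(z)=\chi(z/s_k)\Gamma_0(z)$. Then $\dv\Gamma_k$ is a smooth mollifier at scale $s_k$. We construct fields $X_k$ such that $Z_k=X_1+\dots+X_k$ has divergence $h*\dv\Gamma_k$, and
\begin{equation}\label{eq:Xk}
|\nabla^iX_k|\le Cs_{k-1}s_k^{-i}\qquad(0\le i\le2).
\end{equation}
Start with $X_1=h*\Gamma_1$.

For $k\ge2$ let $Y=h*(\Gamma_k-\Gamma_{k-1})$. The kernel is supported in $\overline D_{s_{k-1}}$, and its derivatives of order $i$ are $O(s_k^{-i}/|z|)$. Hence $|\nabla^iY|\le Cs_{k-1}s_k^{-i}$, while $|\nabla^i\dv Y|\le Cs_k^{-i}$. Take a partition of unity $\chi_j$ formed by translates of one bump function, on the discs of radius $s_{k-1}$ centered at the points $z_j$ of $s_{k-1}\mathbb Z^2$. Apply Lemma \ref{lem:block}, rescaled, to $\dv(\chi_jY)$, with $\Lambda=\sqrt k$ and $M=\nabla Z_{k-1}(z_j)$. Let $X_k$ be the sum of the solutions. Their supports have bounded overlap, so (\ref{eq:Xk}) holds.

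By (\ref{eq:Xk}), $|\nabla X_k|\le C\sqrt k$ and $|\nabla^2Z_{k-1}|\le C\sqrt k/s_{k-1}$. So $\nabla Z_{k-1}$ differs from $M$ by at most $C\sqrt k$ on the support of the corresponding solution. Writing $b_k=\sup|\nabla Z_k|$, we obtain $|\langle\nabla Z_{k-1},\nabla X_k\rangle|\le Cb_{k-1}+Ck$, and thus
\[
b_k^2\le b_{k-1}^2+Cb_{k-1}+Ck .
\]
By induction, $b_k\le Ck$.

The limit $X=\lim Z_k$ is bounded, solves $\dv X=h$, and satisfies $|X-Z_k|\le Cs_k$. If $s_k<|z-z'|\le s_{k-1}$, then $|X(z)-X(z')|\le Ck|z-z'|$. Since $(k-1)!\le|z-z'|^{-2}$, we have $k\le C\Theta_2(1/|z-z'|)$.
\end{proof}

On an oriented surface, $J$ denotes rotation by $\pi/2$. It commutes with $\nabla$.

\begin{lemma}\label{lem:chart}
There are absolute constants $\delta,C>0$ with the following property. Let $e$ be a $C^1$ unit vector field with $|\nabla e|\le\delta$ on the ball of radius $300$ about a point $x$ of a complete oriented surface. Then there is a $C^1$ local diffeomorphism $\Phi$ from $D_{50}$ into this ball, with $\Phi(0)=x$, such that the matrix $E$ whose columns are the pullbacks of $e$ and $Je$ satisfies
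\[
\|E-I\|_{\rm op}\le1/10,\qquad|E(v)-E(v')|\le C\mu(|v-v'|).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Isothermal coordinates.} For $v\in D_{100}$, define $\Psi(v)$ by following $Je$ from $x$ for time $v_2$, and then $e$ for time $v_1$. We have $\partial_1\Psi=e$, and the variational equation gives $\partial_2\Psi=Je+O(\delta)$. So $\Psi$ is a local diffeomorphism, and the pulled-back metric has Beltrami coefficient $O(\delta)$. Extend this coefficient by zero and let $z(v)$ be the solution in (\ref{eq:belt}). On $D_{90}$, the map $\Psi\circ z^{-1}$ is locally $1$-quasiconformal, hence smooth and conformal.

In the coordinate $z$, the fields $e$ and $Je$ are complex functions $w$ and $iw$, with $w(z(v))=\partial_1z(v)$. In a conformal coordinate, $\bar\partial w$ is the antilinear part of $\nabla e$, so $|\bar\partial w|\le\delta$. Moreover, by (\ref{eq:belt}),
\[
\int_{D_{90}}|w-1|\le\int_{D_{100}}|\partial_1z-1|\,|Dz|^2\le C\delta .
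\]
The function $w-1-\Cau(1_{D_{90}}\bar\partial w)$ is thus holomorphic with $L^1$ norm $O(\delta)$. Hence $w=1+O(\delta)$ on $D_{80}$. Put $b=1_{D_{80}}\bar\partial w/w$. Then $|b|\le2\delta$, and $\log w-\Cau b$ is bounded and holomorphic on $D_{80}$, hence Lipschitz on $D_{70}$.

\textbf{Step 2: Correction of the coordinates.} A continuous function $q$ on $\mathbb C$ equals $\partial F$ for a real $C^1$ function $F$ exactly when $\operatorname{Im}\bar\partial q=0$. Start with $q_0=1/2$ or $q_0=-i/2$, which correspond to $\operatorname{Re}z$ and $\operatorname{Im}z$. Since $2\operatorname{Im}\bar\partial X=\dv(\operatorname{Im}X,\operatorname{Re}X)$, Lemma \ref{lem:div} gives $X_m$ with $\operatorname{Im}\bar\partial X_m=\operatorname{Im}(bq_m)$. Set $q_{m+1}=X_m-\Cau(bq_m)$. Then $\operatorname{Im}\bar\partial q_{m+1}=0$ and $\|q_{m+1}\|_{C^{1/2}}\le C\delta\|q_m\|_\infty$. For small $\delta$, the sum $q=\sum q_m$ converges and satisfies
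\[
q=\partial F,\qquad q=q_0+X-\Cau(bq),\qquad\|q-q_0\|_{C^{1/2}}\le C\delta,
\]
where $F$ is real and $X=\sum X_m$ has modulus of continuity $C\mu$.

Let $z,z'\in D_{70}$, $s=|z-z'|$ and $\Delta=\log w(z')-\log w(z)$, so that $\Delta=O(\sqrt s)$. The increment of $\Cau\big(b\,(q-q(z))\big)$ from $z$ to $z'$ is at most
\[
Cs\int_{D_{80}}|\zeta-z|^{-1/2}|\zeta-z'|^{-1}\le Cs .
\]
Hence $q(z')=q(z)(1-\Delta)+O(\mu(s))$. Multiplying by $w(z')=w(z)e^\Delta$ shows that $wq$ has modulus $C\mu$. So do $eF=2\operatorname{Re}(wq)$ and $(Je)F=-2\operatorname{Im}(wq)$.

The two choices of $q_0$ give a diffeomorphism $\mathbf F$ of the plane with $D\mathbf F=I+O(\delta)$. Normalize it by $\mathbf F(z(0))=0$, and take $\Phi=\Psi\circ z^{-1}\circ\mathbf F^{-1}$.
\end{proof}

\begin{theorem}\label{thm:surf}
Let (\ref{eq:sys}) be globally Lipschitz and UGES on a complete surface. There is a quadratic Lyapunov function $V$ such that
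\begin{equation}\label{eq:mod}
|P_\gamma\nabla V(t,x)-\nabla V(t,y)|\le C\ell\,\Theta_2(r(x)/\ell)
\end{equation}
for every $t$ and every piecewise $C^1$ path $\gamma$ from $x$ to $y$ of length at most $\ell$. All constants depend only on $K,\lambda,L$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Charts.} The flow carries any loop into a small ball, so $\X$ is simply connected and can be oriented. Given $x\ne x_*$, choose $t$ as in Item 2 of Lemma \ref{lem:U}. On the ball of radius $\eta r(x)/(2L)$ about $x$, the field $e=f(t,\cdot)/|f(t,\cdot)|$ satisfies $|\nabla e|\le2L/(\eta r(x))$. Put $\rho(x)=c_0r(x)$, with a constant $c_0\le10^{-3}$ so small that Lemma \ref{lem:chart} applies to the metric $\rho(x)^{-2}g$. This gives $\Phi_x:D_{50}\to\X$. A path of length $l$ lifts through $\Phi_x$, from any preimage of its initial point, to a path of length at most $1.1\,l/\rho(x)$, as long as the lift remains in $D_{50}$.

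The map $\Phi_x$ need not be injective. Let $m_x$ be the number of preimages of $x$ in $D_1$. We claim:
\begin{enumerate}
\item[(a)] every $y$ with $d(x,y)\le\rho(x)/2$ has at least $m_x$ preimages in $D_2$;
\item[(b)] every $y$ has at most $Cm_x$ preimages in $D_4$.
\end{enumerate}
For (a), lift a minimizing geodesic from each of the $m_x$ points. For (b), lifting the image of one radial segment injects the preimages of $y$ in $D_4$ into the preimages of $x$ in $D_9$. Cover the latter by boundedly many discs $v+D_{1/2}$ with $\Phi_x(v)=x$. Lifting $\Phi_x$ along radii gives maps $\iota:v+D_{1/2}\to D_1$ and $\iota':D_1\to v+D_2$ that preserve $\Phi_x$, with $\iota(v)=0$ and $\iota'(0)=v$. By uniqueness of lifts, $\iota'\circ\iota$ is the identity. So each disc contains at most $m_x$ preimages of $x$, which proves (b).

Choose a maximal set $\{x_j\}\subset\X\setminus\{x_*\}$ with $d(x_i,x_j)\ge\frac12\min(\rho(x_i),\rho(x_j))$ for $i\neq j$. Write $\Phi_j,m_j,\rho_j$ for the data at $x_j$. The balls of radius $\rho_j/2$ about the $x_j$ cover $\X\setminus\{x_*\}$. Each $y$ lies in boundedly many of the sets $\Phi_j(D_4)$, because the corresponding points $x_j$ have preimages under $\Phi_y$ that lie in $D_6$ and are at least $0.4$ apart.

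\textbf{Step 2: Smoothing.} Let $U_j(t,\cdot)$ be the mollification of $U(t,\Phi_j(\cdot))$ at scale $\varepsilon$. In the chart $\Phi_j$, the field $f(t,\cdot)$ has components $\rho_j^{-1}E\,(\langle f,e\rangle,\langle f,Je\rangle)^\top$. They are bounded and have modulus $C\mu$, uniformly in $t$ and $j$. The coordinate gradient of $U$ is $O(r^2)$. Therefore, on $D_4$,
\[
|U_j-U|\le C\varepsilon r^2,\qquad\mathcal L_fU_j\le(-c+C\mu(\varepsilon))r^2 ,
\]
and the first two coordinate derivatives of $U_j$ are at most $C_\varepsilon r^2$.

Fix a cutoff $0\le\chi\le1$ equal to $1$ on $D_2$ and supported in $D_3$. Define $V(t,x_*)=0$ and
\[
V(t,y)=\frac1{Z(y)}\sum_j\frac1{m_j}\sum_{\Phi_j(v)=y}\chi(v)U_j(t,v),\qquad Z(y)=\sum_j\frac1{m_j}\sum_{\Phi_j(v)=y}\chi(v).
\]
By (a), $Z\ge1$. By (b), the terms with $v\in D_4$ have total weight $\sum m_j^{-1}\le C$. We have $|V-U|\le C\varepsilon r^2$ and $|f\chi|\le C$. Summing over the same terms,
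\[
\mathcal L_fV=\frac1Z\sum\frac1{m_j}\big[\chi\,\mathcal L_fU_j+(U_j-V)f\chi\big]\le(-c+C\mu(\varepsilon))r^2,
\]
\[
\nabla V=\frac1Z\sum\frac1{m_j}\big[\chi\nabla U_j+(U_j-V)\nabla\chi\big].
\]
Fix $\varepsilon$ small. Then $V$ is a quadratic Lyapunov function. It is $C^1$ at $x_*$ because $\nabla V=O(r)$ and $\partial_tV=O(r^2)$.

\textbf{Step 3: The modulus.} If $\ell\ge\rho(x)/10$, then (\ref{eq:mod}) follows from $|\nabla V|\le Cr$. Otherwise, match the terms of $\nabla V$ at $x$ and $y$ by lifting $\gamma$. Every lift that meets $D_3$ stays in $D_4$. Put $r_0=r(x)$. Along a lift, the bounded scalars $\chi$, $1/Z$, $U_j/r_0^2$ and $V/r_0^2$ change by $O(\ell/r_0)$.

The gradient of a function $\varphi(v)$ has components $\rho_j^{-1}E^\top\nabla_v\varphi$ in the frame $(e,Je)$, and this frame is parallel along $\gamma$ up to $O(\ell/r_0)$. So the bounded vectors $r_0\nabla\chi$ and $\nabla U_j/r_0$ change by $O(\mu(\ell/r_0))$. Altogether $\nabla V$ changes by $O(r_0\mu(\ell/r_0))$, which is (\ref{eq:mod}).
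\end{proof}

By Theorem \ref{thm:lower}, the function $\Theta_2$ in (\ref{eq:mod}) cannot be replaced by one of smaller order. We now turn to the Hessian.

\begin{theorem}\label{thm:hess}
Let (\ref{eq:sys}) be globally Lipschitz and UGES on a complete $n$-manifold with sectional curvatures in $[-\kappa,\kappa]$. There is a quadratic Lyapunov function $V$, smooth in $x$ away from $x_*$, such that
\[
|\nabla^2V(t,x)|\le C\,\Theta_n(r(x))\qquad(x\ne x_*).
\]
All constants depend only on $n,K,\lambda,L,\kappa$.
\end{theorem}

\begin{proof}
Let $W=U$ if $n\ge3$, and let $W$ be the function of Theorem \ref{thm:surf} if $n=2$. Fix a smooth function $q\geq0$ on $[0,\infty)$, equal to $1$ near $0$ and supported in $[0,1)$. For small $s$, let $W_s(t,x)$ be the average of $W(t,\exp_xv)$ with weight $q(|v|^2/s^2)$, with respect to the volume pulled back to $T_x\X$.

To estimate $W_s$ at a point, lift to a ball in the tangent space at that point. For $x$ near the origin of the ball,
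\[
W_s(x)=\int k(x,y)W(y)\,dy,\qquad k=\frac{q_s(x,y)}{Z(x)},\qquad q_s=q\big(d(x,y)^2/s^2\big),\qquad Z=\int q_s\,dy .
\]
By (\ref{eq:comp}), at the origin and for $i\le2$, the measure $\nabla_x^ik\,dy$ differs from its Euclidean counterpart by $O(s^{2-i-n})\,dv$. Since $\int k\,dy=1$, we get for $s\le r/2$
\[
|W_s-W|\le Csr,\qquad|\nabla W_s|\le Cr,\qquad|\nabla^2W_s|\le Cr/s .
\]
If $n=2$, then (\ref{eq:mod}) gives $W(\exp_xv)=W(x)+\langle\nabla W(x),v\rangle+O(s^2\Theta_2(r/s))$ for $|v|\le s$. The Hessian of the Euclidean kernel annihilates linear functions. So in this case
\[
|\nabla^2W_s|\le C\big(sr+\Theta_2(r/s)\big).
\]
Write $f_x,f_y$ for differentiation along $f$ in each variable. The first variation formula gives $|(f_x+f_y)d^2|\le2Ld^2$, as in \cite{wu}. Integrating by parts,
\[
fW_s-(fW)_s=\frac1Z\int\big[(f_x+f_y)q_s+q_s\dv f\big]\big(W(y)-W_s(x)\big)dy=O(sr).
\]
Hence $\mathcal L_fW_s\le-cr^2+Csr$.

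For $j\in\mathbb Z$, put $s_j=\varepsilon\min(2^j,1)$ if $n\ge3$, and $s_j=\varepsilon2^{-|j|}$ if $n=2$. On $\{2^{j-2}\le r\le2^{j+2}\}$, the estimates above give $|\nabla^2W_{s_j}|\le C_\varepsilon\Theta_n(r)$, because $\Theta_2(r^2)\le C\Theta_2(r)$.

Apply the same averaging, at scale $s_j$, to $\max(0,1-|\log_2r-j|)$, and divide by the sum over $j$. For small $\varepsilon$ this gives a smooth partition of unity $\chi_j$ on $\X\setminus\{x_*\}$, supported in these annuli, with $|\nabla\chi_j|\le C/r$ and $|\nabla^2\chi_j|\le C/(rs_j)$.

Set $V=\sum\chi_jW_{s_j}$ and $V(t,x_*)=0$. The derivatives of the $\chi_j$ sum to zero. They therefore contribute $\sum(W_{s_j}-W)f\chi_j=O(\varepsilon r^2)$ to $\mathcal L_fV$. Likewise they contribute $O(\varepsilon r)$ to $\nabla V$ and $O(1)$ to $\nabla^2V$. It remains to fix $\varepsilon$ small.
\end{proof}

\begin{remark}\label{rmk:euc}
In Euclidean space the scale $s$ need not be small. The same proof, with $W=U$ and $s_j=\varepsilon2^j$, gives a bounded Hessian in every dimension.
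\end{remark}

\section{Discussions and applications}\label{sec:app}

The Hessian bound gives a stochastic counterpart of the input-to-state stability corollary in \cite{wu}. Let $A$ be a smooth, positive semidefinite, symmetric contravariant $2$-tensor. Adding It\^o noise of covariance $A$ to (\ref{eq:sys}) gives the diffusion $X_t$ with generator
\[
\mathcal G=f+\tfrac12\tr(A\nabla^2).
\]
In local coordinates its coefficients are locally Lipschitz, since the square root of $A$ is \cite[Section 5.2]{sv}.

\begin{corollary}\label{cor:noise}
Under the assumptions of Theorem \ref{thm:hess}, there are $\varepsilon,c,C>0$ such that $\tr A\le\varepsilon r^2/\Theta_n(r)$ implies
\[
\mathbb E\,r(X_t)^2\le Ce^{-c(t-t_0)}r(x)^2\qquad\text{for all }t\geq t_0,\text{ whenever }X_{t_0}=x.
\]
\end{corollary}

\begin{proof}
For small $\varepsilon$, the function of Theorem \ref{thm:hess} satisfies $(\partial_t+\mathcal G)V\le-cV$ away from $x_*$. So $e^{ct}V(t,X_t)$, stopped on leaving $\{1/m<r<m\}$, is a supermartingale. Letting $m\to\infty$ excludes explosion and gives the estimate, since $x_*$ is absorbing.
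\end{proof}

By Remark \ref{rmk:euc}, the condition $\tr A\le\varepsilon r^2$ suffices in Euclidean space. One might suspect that the stronger condition on manifolds is an artifact of the Lyapunov method. For $n\ge3$ it is not.

\begin{theorem}\label{thm:noise}
Let $n\ge3$, and consider the metric and system constructed in Theorem \ref{thm:lower}. There are $C_0,c>0$ such that, for every $R_0$, one can find a smooth covariance $A$ with the following properties.
\begin{enumerate}
\item $A=0$ on $\{r\le R_0\}$, and $\tr A\le C_0r$ everywhere.
\item There are points $x_j$ with $R_j=r(x_j)\to\infty$ such that the diffusion started at $x_j$ stays in $\{r\ge cR_j\}$ until time $e^{cR_j}$, with probability tending to $1$.
\end{enumerate}
In particular, the diffusion is not exponentially stable in mean square.
\end{theorem}

\begin{proof}
We work with the metric (\ref{eq:g3}) and use noise only along $Y_2=\partial_2$ and $Y_3=\partial_3+u_2\partial_1$. The coordinates $u_4,\dots,u_n$ then remain constant, and we take them to be zero. We will trap the diffusion in a solid torus. Put
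\[
z=u_1-u_2u_3/2,\qquad\varrho^2=u_2^2+u_3^2,\qquad G=z^2+(\varrho^2-1)^2,\qquad G_i=Y_iG .
\]
The set $\{G\le3/4\}$ is compact in $(-2,2)^3$. Since
\[
u_2G_2+u_3G_3=4\varrho^2(\varrho^2-1),\qquad u_2G_3-u_3G_2=z\varrho^2,
\]
the pair $(G_2,G_3)$ does not vanish on $\Sigma=\{1/8\le G\le3/4\}$. Let $\nu$ be a smooth function equal to $G_2/\sqrt{G_2^2+G_3^2}$ on $\Sigma$. As in periodic homogenization, we add a corrector:
\[
k(u,\theta)=-\tfrac14\cos2\theta+2\nu(u)\cos\theta,\qquad\varphi(u)=G(u)+\frac\alpha Tk(u,Tu_2),
\]
where $\alpha>0$ is small. On $\{G\le 3/4\}$ we have $\varphi=G+O(1/T)$ and $|\nabla\varphi|\le C$. By (\ref{eq:conn}), the matrix of $T^{-1}\nabla^2\varphi$ on $Y_2,Y_3$ is, with $\theta=Tu_2$ and $a=2+\sin\theta$,
\[
\begin{pmatrix}\alpha k_{\theta\theta}&-a^{-1}G_3\cos\theta\\-a^{-1}G_3\cos\theta&a(G_2+\alpha k_\theta)\cos\theta\end{pmatrix}+O(1/T).
\]
We claim that on $\Sigma$ it has an eigenvalue at most $-c$, for suitable $\alpha$ and all large $T$. For $\alpha=0$, the leading matrix is positive semidefinite only if $G_3\cos\theta=0$ and $G_2\cos\theta\ge0$. In that case $\nu\cos\theta=|\cos\theta|$, so
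\[
k_{\theta\theta}=\cos2\theta-2|\cos\theta|\le-1.
\]
Hence, on the compact set of $(u,\theta)\in\Sigma\times(\R/2\pi\mathbb Z)$ where $k_{\theta\theta}\ge-1/2$, the matrix with $\alpha=0$ has a uniformly negative eigenvalue. This persists for a small fixed $\alpha$. On the complement, the upper left entry is at most $-\alpha/2$. The claim follows.

Near each point of $\Sigma$ there is thus a combination $Y$ of $Y_2,Y_3$, with bounded constant coefficients, such that $\nabla^2\varphi(Y,Y)\le-cT$. Patch the tensors $C_1T^{-1}Y\otimes Y$ by a partition of unity, with $C_1$ a large constant, and cut off in $u_4,\dots,u_n$. We obtain a smooth covariance $A_T$ supported in $(-3,3)^n$ such that
\[
\tr A_T\le C/T,\qquad\mathcal G\varphi\le-1\ \text{on }\Sigma,\qquad|\mathcal G\varphi|\le C\ \text{on }\{G\le3/4\}.
\]
For a small constant $b>0$,
\[
\mathcal Ge^{bT\varphi}=bTe^{bT\varphi}\big(\mathcal G\varphi+\tfrac12bT\,A_T(d\varphi,d\varphi)\big)
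\]
is nonpositive on $\Sigma$ and at most $CTe^{bT/8}$ on $\{G\le1/8\}$. Start the diffusion where $G=0$. By Dynkin's formula, it reaches $\{G=3/4\}$ by time $t$ with probability at most
\[
Ce^{-3bT/4}\big(1+tTe^{bT/8}\big).
\]
For $t=e^{bT/2}$ this tends to zero as $T\to\infty$.

Finally, push $A_T$ forward by $x\mapsto Tx$, for all sufficiently large $T=e^{10j}$, and let $A$ be the sum. The dilation preserves $f$ and the connection, and multiplies the trace by $T^2$. So $\tr A\le CT$ on the shell of parameter $T$, where $r$ is comparable to $T$. Both items follow.
\end{proof}

Taking $R_0\geq C_0/\varepsilon$ gives $\tr A\le\varepsilon r^2$. Thus, on this manifold, arbitrarily weak noise of linear amplitude can destroy exponential stability. Taking $R_0\ge1$ gives $\tr A\le2C_0r^2/(1+r)$, so Corollary \ref{cor:noise} is optimal for $n\geq3$ up to the value of the constant.

\section{Concluding remarks}

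For globally Lipschitz UGES systems on complete manifolds of bounded curvature, the best general Hessian bound for a quadratic Lyapunov function is $\log r/\log\log r$ in dimension two and $r$ in higher dimensions. The examples live on $\R^n$ with a metric equivalent to the Euclidean one, so the obstruction is not topological. The lower bounds concern the worst case, and a particular manifold may allow better estimates. We have not shown that Corollary \ref{cor:noise} is optimal on surfaces, since robustness to noise needs only a one-sided bound on the Hessian.

\begin{thebibliography}{99}
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.
\bibitem{khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{wu} D. Wu, Intrinsic construction of Lyapunov functions on Riemannian manifold, arXiv:2002.11384.
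\bibitem{wilson} F. W. Wilson, Smoothing derivatives of functions and applications, Trans. Amer. Math. Soc. 139 (1969).
\bibitem{fathi} A. Fathi, P. Pageault, Smoothing Lyapunov functions, Trans. Amer. Math. Soc. 371 (2019).
\bibitem{tar} F. Taringoo, P. M. Dower, D. Ne\v si\'c, Y. Tan, A local characterization of Lyapunov functions and robust stability of perturbed systems on Riemannian manifolds, arXiv:1311.0078.
\bibitem{wyr} D. Wu, B. Yi, A. Rantzer, Stability analysis of trajectories on manifolds with applications to observer and controller design, arXiv:2306.12256.
\bibitem{deng} L. Deng, Y. Wang, Regional input-to-state stability for systems on Riemannian manifolds, arXiv:2607.03838.
\bibitem{zhao} Y. Zhao, T. Zhao, T. Gan, Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity, arXiv:2612.03890.
\bibitem{mcm} C. T. McMullen, Lipschitz maps and nets in Euclidean space, Geom. Funct. Anal. 8 (1998).
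\bibitem{orn} D. Ornstein, A non-inequality for differential operators in the $L_1$ norm, Arch. Rational Mech. Anal. 11 (1962).
\bibitem{kw} K. Kazaniecki, M. Wojciechowski, On Bernstein type quantitative estimates for Ornstein non-inequalities, arXiv:2206.13666.
\bibitem{cfm} S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Rational Mech. Anal. 175 (2005).
\bibitem{nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).
\bibitem{cg} J. Cheeger, M. Gromov, Chopping Riemannian manifolds, in \emph{Differential Geometry}, Pitman Monogr. Surveys Pure Appl. Math. 52, 1991.
\bibitem{pet} P. Petersen, \emph{Riemannian Geometry}, 3rd ed., Springer, 2016.
\bibitem{aim} K. Astala, T. Iwaniec, G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.
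\bibitem{sv} D. W. Stroock, S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\end{thebibliography}

\end{document}
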